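# How well can decision tables be minimized?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision table is a decision tree in which all paths respect one order on the attributes. Zantema and Bodlaender proved that finding a smallest table equivalent to a given one is NP-hard. We show that, under the Exponential Time Hypothesis (ETH), the best polynomial-time approximation ratio for tables of size $N$ is $N/(\log N)^{\Theta(1)}$. The ratio $N(\log\log N)^2/(\log N)^2$ is achieved unconditionally. Under ETH, no polynomial-time algorithm can always save even one node, given the promise that an equivalent table of size less than $(\log N)^{28}$ exists.

We also determine exactly which assumptions such results need. For instance, ratio $N^{1-\varepsilon}$ is achievable for some $\varepsilon>0$ if and only if P = NP, and ratio $N/(\log N)^c$ is achievable for every $c$ if and only if NP ⊆ SUBEXP.

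## 1 Introduction

Suppose a receptionist admits employees who carry a badge, and other visitors who carry an invitation. A decision table for this policy is:

| employee? | yes | yes | no | no |
|---|---|---|---|---|
| badge? | yes | no | – | – |
| invitation? | – | – | yes | no |
| **admit?** | yes | no | yes | no |

Viewed as a tree, this table has three internal nodes. If the question about employment is asked last, five are needed. For larger tables the order of the questions can make an exponential difference. So, given a table of size $N$, one would like to find an order that is at least roughly the best.

The closest earlier result is the main theorem of Zantema and Bodlaender [12]: it is NP-complete to decide whether a given table has an equivalent table of at most a given size. This does not rule out good approximations. More is known when the order may differ between paths. Minimizing such decision trees is NP-hard [11], and Sieling [10] excluded every constant approximation ratio unless P = NP. Koch, Strassle and Tan [6] reproved and extended this result. Under quasi-polynomial hardness assumptions this line of work excludes the ratios $2^{(\log N)^\gamma}$ with $\gamma<1$. We know of no earlier approximation threshold for tables.

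Our main result, Theorem 12, locates the threshold up to the exponent of a logarithm. The ratio $N(\log\log N/\log N)^2$ is achievable in polynomial time, while under ETH the ratio $N/(\log N)^{28}$ is not. For three scales of ratios, the theorem also shows that the existence of an approximation algorithm is *equivalent* to a standard upper bound on NP. Along the way we strengthen the theorem of [12] to a gap version: for every $0<\varepsilon<1/2$ it is NP-hard to tell whether the minimal size is at most $N^\varepsilon$ or at least $N^{1-\varepsilon}$. As in [12], questions and results are binary.

The hardness proof does not use the PCP theorem. It borrows from Marx [7] the idea of running a monotone computation under every hash function in a family, so that one collision-free function suffices for soundness. We hash by taking residues modulo primes, and count as in Gallagher's larger sieve [4]. Our basic gadget resembles the amplified edge indicator in [6], and several tables are joined into one as in [12]. For the equivalences we use the representation of decision trees by small multiplicity automata [1], with the standard basis computation for such automata.

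## 2 Basic definitions and properties

A *decision tree* is $0$, $1$, or $p(T,U)$, where $p$ is an attribute and $T,U$ are decision trees. An *instance* gives every attribute a value in $\{0,1\}$. In $p(T,U)$ evaluation continues in $T$ if $p=1$ and in $U$ otherwise. We write $T\simeq U$ if $T$ and $U$ represent the same function. The *size* $\#T$ is the number of internal nodes, so $T$ has $\#T+1$ leaves.

A tree is *compatible* with a total order on the attributes if its labels strictly increase along every path. A *decision table* is a tree compatible with some order. We write $\mathrm{opt}(T)$ for the least size of a table equivalent to $T$.

**Definition 1** An algorithm has *ratio* $\rho(N)$ if, for every table $T$ of sufficiently large size $N$, it returns a table $U\simeq T$ with $\#U\le\rho(N)\,\mathrm{opt}(T)$.

All algorithms are deterministic, and logarithms have base 2. We use the following elementary properties.

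* Fixing some attributes of a table gives a table for the restricted function. It is compatible with the same order and is no larger. It is strictly smaller if one of the fixed attributes occurred in the table.
* A table contains every attribute on which its function depends. So $T$ depends on at most $\mathrm{opt}(T)$ attributes. The others can be removed by fixing them to $0$.
* The number of instances on which two tables both yield $1$ is computable in polynomial time, by summing over pairs of leaves. This number is the inner product of the two functions. In particular, equivalence and dependence on an attribute are decidable in polynomial time.
* A tree is a table exactly when the parent–child relation on its attribute labels is acyclic.

Let $\mathrm{QP}=\bigcup_a\mathrm{DTIME}(2^{(\log n)^a})$ and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

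A *Subset Sum problem of dimension $m$* consists of nonnegative integers $w_1,\dots,w_m,t$ with $\sum_jw_j<2^m$ and $t<2^m$. It is *solvable* if $\sum_jx_jw_j=t$ for some $x\in\{0,1\}^m$. The textbook reduction from 3-SAT with $v$ variables and $c$ clauses produces $O(v+c)$ numbers of $O(v+c)$ bits. Adding zero weights gives a problem of dimension $O(v+c)$. Thus solvability is NP-complete. By the sparsification lemma [5], ETH remains equivalent when $n$ counts variables plus clauses. So ETH fails if Subset Sum can be solved in time $O(2^{\delta m})$ for every $\delta>0$.

Finally we need two classical estimates [8]. For $y\ge41$ the product of the primes up to $y$ exceeds $2^y$. The number of these primes is $O(y/\log y)$, so their sum is $O(y^2/\log y)$.

## 3 Finding smaller decision tables

We build an order greedily, one block of attributes at a time. The point is that, whatever has been chosen so far, an optimal order is still good for every remaining subfunction.

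**Lemma 2** Let $T$ be a table of size $N$ that depends on $n\ge1$ attributes, and let $b\ge1$. An equivalent table of size less than $(\mathrm{opt}(T)+1)^{\lceil n/b\rceil}$ can be found in time $n^bN^{O(1)}$.

**Proof:** Remove the attributes on which $T$ does not depend. For a table $V$ and a sequence $\sigma$ of distinct attributes, define the *expansion* of $V$ along $\sigma$ as follows. Start with one leaf labelled $V$. For each $p$ in $\sigma$ in turn, replace every leaf whose label $W$ depends on $p$ by a test of $p$, with leaves labelled $W|_{p=1}$ and $W|_{p=0}$. At the end no label depends on an attribute of $\sigma$. If $\sigma$ contains all attributes, the labels are constant functions, and we obtain a table equivalent to $V$.

If $\sigma$ lists all attributes according to an order $<$, this table has no more leaves than any table $U\simeq V$ compatible with $<$. This follows by induction on the number of attributes. If $V$ depends on the least attribute $p$, then $p$ is the root of $U$, and we pass to the two subtrees. Otherwise we pass to $U|_{p=0}$.

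Let $\lambda(\sigma)$ be the number of leaves in the expansion of $T$ along $\sigma$. Let $s=\mathrm{opt}(T)$, and let $<$ be an optimal order. Take any $\sigma$, sort the attributes outside $\sigma$ by $<$, and let $\tau$ be an initial segment of the result. We claim that
$$\lambda(\sigma\tau)\le(s+1)\lambda(\sigma).\tag{1}$$
Indeed, every leaf label $V$ after $\sigma$ is a restriction of $T$. It therefore has an equivalent table compatible with $<$ with at most $s+1$ leaves. As $V$ depends on no attribute of $\sigma$, its expansion along $\tau$ is an initial stage of its expansion along the whole order $<$. So this expansion has at most $s+1$ leaves, and (1) follows.

The algorithm starts with the empty sequence $\sigma$. In each round it tries all sequences $\tau$ of $b$ unused attributes, or of all unused attributes if fewer remain. It appends one that minimizes $\lambda(\sigma\tau)$. By (1), the minimum in round $i$ is at most $(s+1)^i$. There are $\lceil n/b\rceil$ rounds.

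To bound the running time, abandon an expansion as soon as it has more than $N+1$ leaves. If all candidates in round $i$ are abandoned, then $N+1<(s+1)^i$, and we return $T$. □

**Theorem 3** There is a polynomial-time algorithm with ratio $N(\log\log N/\log N)^2$.

**Proof:** Put $L=\log N$ and $k=(L/\log L)^2$, and let $T$ depend on $n$ attributes. If $n=0$, return a constant. If $n>k$, then $\mathrm{opt}(T)>k$, and we return $T$.

Otherwise apply Lemma 2 with $b=\lceil4L/\log L\rceil$, and return the smaller of $T$ and the result. This takes polynomial time, since $n^b\le L^{2b}\le N^8L^2$. If $\mathrm{opt}(T)\ge k$, the ratio is at most $N/k$. If $1\le\mathrm{opt}(T)<k$, then for large $N$ the returned table has size at most
$$(L^2)^{L/(4\log L)+1}=\sqrt N\,L^2\le N/k.\qquad\square$$

Faster algorithms for NP would give better ratios. To see this, we replace the table by a description whose length is polynomial in the size sought, however large $N$ is.

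**Lemma 4** There are a language $K\in\mathrm{NP}$, a constant $d$, and an algorithm with the following behaviour. Given a table $T$ and an integer $k\ge2$, it returns a smallest equivalent table if $\mathrm{opt}(T)\le k$, and otherwise reports that $\mathrm{opt}(T)>k$. It runs in time polynomial in $\#T$ and $k$, using queries to $K$ of length at most $k^d$.

**Proof:** Let $f$ be the function of $T$, and let $p_1,\dots,p_n$ be the attributes on which it depends. We may assume $1\le n\le k$. Let $W_i$ be the rational vector space spanned by the functions obtained from $f$ by fixing $p_1,\dots,p_i$.

If $\mathrm{opt}(T)\le k$, then $f$ is a sum of at most $k+1$ products of literals, one for each 1-leaf of a smallest table. Fixing $p_1,\dots,p_i$ in one such product always gives a multiple of the same function. Hence $\dim W_i\le k+1$.

We compute bases $F_i$ of $W_i$, regarded as column vectors of functions. Their entries are restrictions of $f$, stored as restrictions of $T$. Start with $F_0=(f)$. Fixing $p_i$ to $0$ and to $1$ in the entries of $F_{i-1}$ gives at most $2(k+1)$ functions spanning $W_i$. Their linear dependencies form the kernel of their Gram matrix, whose entries are integers between $0$ and $2^n$ computable in polynomial time. Linear algebra therefore gives a basis $F_i$ among them, and rational matrices $M_i(0),M_i(1)$ with
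$$F_{i-1}|_{p_i=c}=M_i(c)F_i.$$
If $F_i$ has more than $k+1$ entries, report $\mathrm{opt}(T)>k$. Otherwise continue. By Cramer's rule the matrices have total bit length $k^{O(1)}$. Since $f$ is not identically zero, $F_n=(1)$, and so
$$f(c_1,\dots,c_n)=M_1(c_1)\cdots M_n(c_n).$$

Let $U$ be any table over $p_1,\dots,p_n$, and consider one of its leaves. In the product above, use $M_i(c)$ if the path to the leaf fixes $p_i=c$, and use $M_i(0)+M_i(1)$ if it does not test $p_i$. The result counts the instances that reach this leaf and satisfy $f=1$. Thus $U\simeq T$ exactly when this count is zero at every 0-leaf, and equals the number of instances reaching the leaf at every 1-leaf. This is a polynomial-time test involving only $U$ and the matrices.

Let $K$ consist of the triples (matrices, $j$ in unary, string $z$) for which some table of size at most $j$ passes the test and has an encoding beginning with $z$. Then $K\in\mathrm{NP}$. Queries of length $k^{O(1)}$ find the least feasible $j\le k$, if there is one, and then a table of that size, bit by bit. □

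## 4 Finding smaller decision tables is hard

The reduction has three steps. First we construct functions whose tables double in size for each attribute that is misplaced in a certain sense. Next we express Subset Sum by a system of inference rules. Finally we let orders on attributes describe derivations in this system.

A *demand* is a pair $(D,E)$ of disjoint nonempty sets of attributes. A *family* is a nonempty collection of demands $(D_i,E_i)$ in which the sets $D_i$ are disjoint from each other and from all sets $E_j$. The sets $E_j$ may overlap. The members of the sets $D_i$ are called *guards*.

The *$i$-th term* of the family is the conjunction stating that all attributes of $D_i\cup E_i$ are $1$ and all guards outside $D_i$ are $0$. The *function of the family* is the disjunction of its terms.

Fix a total order on the attributes. An attribute is *early* in the family if, for some $i$, it belongs to $E_i$ and precedes all of $D_i$. A demand $(D_i,E_i)$ is *met* if the least element of $D_i\cup E_i$ belongs to $D_i$. Otherwise that least element is called an *offender* of the family.

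**Lemma 5** Suppose a family involves $a$ attributes, of which $k$ are early with respect to $<$. Then its function has a table compatible with $<$ with at most $2^ka^2$ leaves. This table can be constructed in time polynomial in $a$ and $2^k$.

**Proof:** We describe how the table evaluates an instance. In the first phase it goes through the attributes in increasing order, testing only guards and early attributes, until it finds a guard $u$ with value $1$. If there is none, the result is $0$.

Let $u\in D_i$. Only the $i$-th term can still be true. If $u$ is not the least element of $D_i$, this term is false as well, and the result is $0$. Otherwise every attribute of the term that precedes $u$ is a guard or is early, so it has been tested. If one of these falsifies the term, the result is $0$. If not, a second phase tests the remaining attributes of the term in increasing order. It returns $0$ at the first mismatch, and $1$ if there is none.

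There are at most $a$ possibilities for $u$, counting the possibility that no guard is found. For each, there are at most $2^k$ assignments to the early attributes tested in the first phase, and at most $a$ ways to finish. This gives the bound and the construction. □

**Lemma 6** If a family has $k$ distinct offenders with respect to $<$, then every table for its function that is compatible with $<$ has at least $2^k$ leaves.

**Proof:** Consider the $2^k$ instances in which all attributes other than the offenders are $0$. In particular, all guards are $0$. It suffices to show that each such instance $s$ has every offender tested on its path, for then these instances reach distinct leaves.

Let the offender $e\in E_i$ be the least element of $D_i\cup E_i$. Obtain $s'$ from $s$ by setting all other attributes of $D_i\cup E_i$ to $1$. Flipping $e$ in $s'$ flips the $i$-th term, while all other terms stay false. So $e$ is tested on the path of $s'$. Before this test the path involves only attributes smaller than $e$, and on those $s$ and $s'$ agree. Hence $s$ reaches the same test. □

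We turn to the second step.

**Definition 7** A *rule system* consists of a finite set of *facts*, a set of *rules* $B\to v$, some pairwise disjoint nonempty sets of facts called *lists*, and a fact called the *goal*. The *body* $B$ of a rule is a nonempty set of facts, and its *head* $v$ is a fact. The goal is the head of some rule, and belongs to no body and no list.

A *seed set* is a subset of the union of the lists. Its *load* is the largest number of its members in one list. A fact is *derivable* from a seed set if it belongs to the closure of that set under the rules.

**Lemma 8** Given a Subset Sum problem of dimension $m\ge5$ and an integer $\ell\ge5$, one can construct, in time polynomial in $m$ and $\ell$, a rule system with $O(m^7\ell^6/\log^2m)$ facts and rules and the following properties.

1. If the problem is solvable, the goal is derivable from a seed set of load $1$.
2. If the goal is derivable from a seed set of load at most $\ell$, the problem is solvable.

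**Proof:** Let $P$ be the set of primes up to $2m\ell$, and $R$ the set of primes up to $2m^2\ell^2$. Below, $p\in P$, $r\in R$, $x\in\{0,1\}$ and $1\le j\le m$. An argument directly following a prime is a residue modulo that prime. Besides the goal, the facts are
$$I_j(p,a),\quad Q_0(r,c;p,a),\quad Q_j(r,c;p,a),\quad H_j^x(r,c;p),\quad G_j^x(r,c).$$
The intended meaning of $I_j(p,a)$ is that the $j$-th partial sum is $a$ modulo $p$. That of $Q_j(r,c;p,a)$ is that a partial sum congruent to $c$ modulo $r$ and to $a$ modulo $p$ has been reached.

For every $j$ and $p$, the facts $I_j(p,a)$ form one list. In addition, each fact $Q_0(r,0;p,0)$ forms a list by itself. The rules, for all values of the parameters, are
$$\begin{aligned}
\{Q_{j-1}(r,c;p,a),\ I_j(p,a+xw_j)\}&\to H_j^x(r,c;p),\\
\{H_j^x(r,c;p):p\in P\}&\to G_j^x(r,c),\\
\{Q_{j-1}(r,c;p,a),\ G_j^x(r,c)\}&\to Q_j(r,c+xw_j;\,p,a+xw_j),\\
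\{Q_m(r,t;2,t):r\in R\}&\to\text{goal}.
\end{aligned}$$
The number of facts and rules is $O(m\sum_{p\in P}p\sum_{r\in R}r)$, which is within the stated bound.

For the first property, let $0=\sigma_0,\sigma_1,\dots,\sigma_m=t$ be the partial sums of a solution. Take as seeds all $I_j(p,\sigma_j)$ and all $Q_0(r,0;p,0)$. By induction on $j$, all facts $Q_j(r,\sigma_j;p,\sigma_j)$ are derivable. Hence so is the goal.

For the second property, fix a seed set of load at most $\ell$ from which the goal is derivable. Put $A_0=\{0\}$. For $j\ge1$, let $A_j$ be the set of subset sums $\sigma$ of $w_1,\dots,w_j$ such that $I_j(p,\sigma)$ is a seed for every $p\in P$.

We first show that $|A_j|<2\ell$. Suppose $A_j$ contains $2\ell$ distinct numbers, and let $\Delta$ be the product of their positive pairwise differences. Then $\Delta\le2^{2m\ell^2}$. Modulo any $p\in P$ the numbers occupy at most $\ell$ classes, so at least $\ell$ of the differences are divisible by $p$. This gives the contradiction
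$$\Delta\ge\prod_{p\in P}p^\ell>2^{2m\ell^2}.$$

Next, multiply all positive differences within $A_j\cup\{t\}$, over all $j=1,\dots,m$. Each of these sets has at most $2\ell$ members, so the product is at most $2^{2m^2\ell^2}$. Hence some $r\in R$ does not divide it. Fix this $r$. For every $j\ge1$, the members of $A_j\cup\{t\}$ are distinct modulo $r$.

*Claim:* If $Q_j(r,c;p,a)$ is derivable, then some $\sigma\in A_j$ satisfies $\sigma\equiv c\pmod r$ and $\sigma\equiv a\pmod p$.

The facts $Q_0$ and $I_j$ are heads of no rules, so they are derivable only if they are seeds. This proves the claim for $j=0$.

For $j\ge1$, consider a fact $Q_j(r,c+xw_j;p,a+xw_j)$ derived from $Q_{j-1}(r,c;p,a)$ and $G_j^x(r,c)$. By induction, some $\sigma\in A_{j-1}$ is congruent to $c$ modulo $r$ and to $a$ modulo $p$. It suffices to show that $\sigma+xw_j\in A_j$.

Let $p'\in P$. Since $G_j^x(r,c)$ is derivable, so is $H_j^x(r,c;p')$. So for some $a'$, the fact $Q_{j-1}(r,c;p',a')$ is derivable and $I_j(p',a'+xw_j)$ is a seed. By induction, some $\sigma'\in A_{j-1}$ is congruent to $c$ modulo $r$ and to $a'$ modulo $p'$. The members of $A_{j-1}$ are distinct modulo $r$, so $\sigma'=\sigma$. Thus $I_j(p',\sigma+xw_j)$ is a seed. As $p'$ was arbitrary, $\sigma+xw_j\in A_j$, and the claim follows.

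Since the goal is derivable, so is $Q_m(r,t;2,t)$. By the claim, some $\sigma\in A_m$ is congruent to $t$ modulo $r$. The choice of $r$ gives $\sigma=t$, so the problem is solvable. □

In the third step we use $2\ell$ copies of the rule system. A single misplaced attribute in a copy can stand in for a derivation of its goal. Such misplacements are charged to just two families, and we hand over a table that divides them evenly between the two. If no short cut through a solution exists, this table is close to optimal. Put
$$S(m,\ell)=(m\ell)^{14}/\log m.$$

**Theorem 9** There is a constant $m_0$ such that the following holds. Given a Subset Sum problem of dimension $m\ge m_0$ and an integer $\ell\ge5$, one can construct, in time polynomial in $m$ and $2^\ell$, a decision table $T$ with these properties.

1. $2^\ell\le\#T\le2^\ell S(m,\ell)$.
2. If the problem is solvable, then $\mathrm{opt}(T)\le S(m,\ell)$.
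3. If the problem is not solvable, then $\mathrm{opt}(T)\ge2^\ell$.

**Proof:** Take the system of Lemma 8. For every fact $v$ other than the goal, add a *release rule* $\{\text{goal}\}\to v$. Make $2\ell$ disjoint copies of the extended system, and use all their facts and rules as attributes. The number of these attributes is $n=O((m\ell)^7/\log^2m)$. Choose $m_0\ge5$ so that $6n^2\le S(m,\ell)$ whenever $m\ge m_0$.

Every fact $v$ has a *support demand*
$$(\{\text{rules with head }v\},\ \{v\}).$$
Every fact $v$ that occurs in a body also has a *use demand*
$$(\{v\},\ \{\text{rules whose body contains }v\}).$$
We group the demands as follows.

* $\mathcal F_1$ contains the use demands of all copies.
* $\mathcal F_2$ contains the support demands of the facts outside the lists, again of all copies.
* For each copy and each list in it, the support demands of that list form a separate collection. These collections are $\mathcal F_3,\dots,\mathcal F_q$.

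Each $\mathcal F_i$ is a family, because facts and rules are different attributes and each rule has just one head. Let $g_i$ be its function and $a_i$ its number of attributes. The families $\mathcal F_3,\dots,\mathcal F_q$ have pairwise disjoint sets of attributes, so $\sum_ia_i^2\le3n^2$.

Take new attributes $y_1,\dots,y_q$. Given an order on the $n$ old attributes, let $U_i$ be the table for $g_i$ from Lemma 5, and form
$$y_1(U_1,\ y_2(U_2,\ \dots\ y_q(U_q,0)\dots)).\tag{2}$$
This is a table, compatible with the order that puts $y_1,\dots,y_q$ first. Its function does not depend on the chosen order. Its size is the total number of leaves of the $U_i$. Hence, if every family has at most $k$ early attributes, its size is at most $3n^22^k$.

We shall place the copies one after another, and order each copy by *completing* a set $Z$ of its attributes. This means that we place $Z$ first. Then, as long as possible, we append an unplaced rule whose whole body has been placed, or an unplaced fact that is the head of a placed rule. If the goal is ever placed, the release rules ensure that all facts, and hence all rules, are placed. In the resulting order only members of $Z$ can be early in any family.

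*Construction and property 1.* In $\ell$ of the copies, complete the set $\{\text{goal}\}$. In the other $\ell$ copies, complete a set consisting of one rule whose head is the goal. Let $T$ be the table (2) for this order.

A rule can be early only in $\mathcal F_1$, and a goal only in $\mathcal F_2$. So every family has at most $\ell$ early attributes. This gives the upper bound on $\#T$ and the running time. The goals of the first $\ell$ copies are offenders of $\mathcal F_2$. By Lemma 6, $U_2$ has at least $2^\ell$ leaves, so $\#T\ge2^\ell$.

*Property 2.* In every copy, complete a seed set of load $1$ from which the goal is derivable. A seed can be early only in the family of its own list and copy. So every family has at most one early attribute, and the table (2) for this order has size at most $6n^2\le S(m,\ell)$.

*Property 3.* Suppose $U\simeq T$ is a table with $\#U<2^\ell$. Take an order $<$ on all attributes with which $U$ is compatible. The function of $T$ depends on $y_1$, since $g_1$ is not identically zero. So $y_1$ occurs in $U$. For every $i$, fixing $y_1,\dots,y_q$ suitably in $U$ therefore gives a table for $g_i$ with at most $\#U$ leaves. By Lemma 6, every family has fewer than $\ell$ offenders.

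Together $\mathcal F_1$ and $\mathcal F_2$ have fewer than $2\ell$ offenders, so some copy contains none of them. In this copy all use demands are met, and so are all support demands of facts outside the lists. Let $Z$ be the set of facts of this copy whose support demand is not met. Each of them belongs to a list and is an offender of that list's family. So $Z$ is a seed set of load less than $\ell$.

We show by induction along $<$ that every fact $v\le\text{goal}$ of this copy is derivable from $Z$ without release rules. This is clear for $v\in Z$. Otherwise the support demand of $v$ is met, so some rule $e<v$ has head $v$. All use demands are met, so every fact in the body of $e$ precedes $e$. In particular the goal is not in this body, and $e$ is not a release rule. By induction its body is derivable, and hence so is $v$.

Thus the goal is derivable from $Z$ in the original system. By Lemma 8 the problem is solvable. □

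The parameter $\ell$ trades running time against the size of the gap. A logarithmic value gives a polynomial-time reduction.

**Theorem 10** Let $0<\varepsilon<1/2$. Given a table $T$ of size $N$, it is NP-hard to distinguish $\mathrm{opt}(T)\le N^\varepsilon$ from $\mathrm{opt}(T)\ge N^{1-\varepsilon}$.

**Proof:** Apply Theorem 9 with $\ell=\lceil(15/\varepsilon)\log m\rceil$. For large $m$ we have $S(m,\ell)<m^{15}\le2^{\varepsilon\ell}\le N^\varepsilon$. So solvable problems give $\mathrm{opt}(T)\le N^\varepsilon$. The others give $\mathrm{opt}(T)\ge2^\ell\ge N/S(m,\ell)\ge N^{1-\varepsilon}$. □

Let $h$ be a nondecreasing function. Call a polynomial-time algorithm *$h$-improving* if it returns a strictly smaller equivalent table whenever its input $T$ has sufficiently large size $N$ and satisfies $\mathrm{opt}(T)<h(N)$. Every polynomial-time algorithm with ratio $N/h(N)$ is $h$-improving.

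**Lemma 11** Suppose an $h$-improving algorithm exists. Given sufficiently large $m$ and $\ell$ with $S(m,\ell)<h(2^\ell)$, Subset Sum problems of dimension $m$ can be decided in time $(m2^\ell)^C$, where $C$ depends only on the algorithm.

**Proof:** Start with the table $T$ of Theorem 9, and repeatedly apply the algorithm to the current table. Reject if it fails to return a smaller equivalent table; this can be checked in polynomial time. Accept as soon as the size drops below $2^\ell$. There are at most $\#T$ rounds.

If we accept, the problem is solvable by property 3. Conversely, suppose it is solvable. While the current size $N$ is at least $2^\ell$, we have $\mathrm{opt}(T)\le S(m,\ell)<h(2^\ell)\le h(N)$. So every round succeeds, and we accept. □

Together with Section 3, this yields the main result.

**Theorem 12** The following hold for polynomial-time minimization of decision tables.

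1. The ratio $N(\log\log N/\log N)^2$ is achievable.
2. Under ETH, the ratio $N/(\log N)^{28}$ is not achievable. There is not even a $(\log N)^{28}$-improving algorithm.
3. The ratio $N^{1-\varepsilon}$ is achievable for some $0<\varepsilon<1$ if and only if P = NP.
4. The ratio $N/2^{(\log N)^\varepsilon}$ is achievable for some $0<\varepsilon<1$ if and only if NP ⊆ QP.
5. The ratio $N/(\log N)^c$ is achievable for every $c>0$ if and only if NP ⊆ SUBEXP.

**Proof:** Part 1 is Theorem 3.

For part 2, suppose an $h$-improving algorithm exists for $h(N)=(\log N)^{28}$. Fix a rational $\delta>0$ and put $\ell=\lceil\delta m\rceil$. For large $m$,
$$S(m,\ell)\le\frac{\ell^{28}}{\delta^{14}\log m}<\ell^{28}=h(2^\ell).$$
Lemma 11 solves Subset Sum in time $2^{C\delta m}m^{O(1)}$, with $C$ independent of $\delta$. As $\delta$ is arbitrary, ETH fails.

For the 'only if' directions of parts 3–5 we apply Lemma 11 with the following parameters. In the last line, $\delta$ is an arbitrary positive rational.

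| part | $h(N)$ | $\ell$ | time for Subset Sum |
|---|---|---|---|
| 3 | $N^\varepsilon$ | $\lceil(15/\varepsilon)\log m\rceil$ | $m^{O(1)}$ |
| 4 | $2^{(\log N)^\varepsilon}$ | $\lceil(\log m)^{2/\varepsilon}\rceil$ | $2^{O((\log m)^{2/\varepsilon})}$ |
| 5 | $(\log N)^{14+14/\delta}$ | $\lceil m^\delta\rceil$ | $2^{O(m^\delta)}$ |

In the first two lines, $S(m,\ell)<m^{15}\le h(2^\ell)$ for large $m$. In the third, $m\le\ell^{1/\delta}$ gives $S(m,\ell)<\ell^{14+14/\delta}=h(2^\ell)$. The conclusions follow because Subset Sum is NP-complete, and P, QP and SUBEXP are closed under polynomial-time reductions.

For the 'if' directions, run the algorithm of Lemma 4 with a suitable $k$, and return $T$ if it reports $\mathrm{opt}(T)>k$. The ratio is at most $\max(1,N/k)$. It remains to choose $k$ so that queries of length $k^d$ to $K$ can be answered in time $N^{O(1)}$.

* If P = NP, take $k=N$.
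* If NP ⊆ QP, then $K\in\mathrm{DTIME}(2^{(\log n)^a})$ for some integer $a\ge2$. Take $\varepsilon=1/a$ and $k=2^{\lceil(\log N)^\varepsilon\rceil}$.
* If NP ⊆ SUBEXP, let $c$ be any positive integer. Take $k=\lceil(\log N)^c\rceil$, and decide $K$ in time $O(2^{n^\delta})$ with $\delta=1/(cd)$.

In each case a query takes time polynomial in $N$. □

## 5 Concluding remarks

Under ETH, the best polynomial-time ratio for decision tables is $N/(\log N)^{\Theta(1)}$. We have not determined the exponent of the logarithm: every exponent below 2 is achievable, and under ETH the exponent 28 is not. By part 5 of Theorem 12, excluding any constant exponent requires NP ⊄ SUBEXP, and this assumption already excludes some constant exponent.

The hardness comes entirely from the requirement of one common order. In (2), each $U_i$ could test its own guards first. This gives a decision tree of size at most $S(m,\ell)$, whether or not the Subset Sum problem is solvable.

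If equal subtables may be shared, one obtains ordered binary decision diagrams. Improving their variable order is NP-complete [3], and no constant ratio is achievable unless P = NP [9]. Order finding for their algebraic analogue is studied in [2]. Lemma 6 counts repeated subtables separately, so our lower bounds make no claim about these models.

## References

[1] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM* 47, 2000.

[2] V. Bhargava, P. Dutta, S. Ghosh and A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.

[3] B. Bollig and I. Wegener. Improving the variable ordering of OBDDs is NP-complete. *IEEE Transactions on Computers* 45, 1996.

[4] P. X. Gallagher. A larger sieve. *Acta Arithmetica* 18, 1971.

[5] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

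[6] C. Koch, C. Strassle and L.-Y. Tan. Superconstant inapproximability of decision tree learning. *Conference on Learning Theory*, 2024. arXiv:2407.01402.

[7] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences* 79, 2013. arXiv:1711.03886.

[8] J. B. Rosser and L. Schoenfeld. Approximate formulas for some functions of prime numbers. *Illinois Journal of Mathematics* 6, 1962.

[9] D. Sieling. The nonapproximability of OBDD minimization. *Information and Computation* 172, 2002.

[10] D. Sieling. Minimization of decision trees is hard to approximate. *Journal of Computer and System Sciences* 74, 2008.

[11] H. Zantema and H. L. Bodlaender. Finding small equivalent decision trees is hard. *International Journal of Foundations of Computer Science* 11, 2000.

[12] H. Zantema and H. L. Bodlaender. Sizes of decision tables and decision trees. Technical report, Utrecht University, 1999. Journal version: Sizes of ordered decision trees, *International Journal of Foundations of Computer Science* 13, 2002.
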